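# How many paths does it cost to remove the cycles of a flow?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A flow can be made acyclic without changing its value, but the acyclic flow may need more paths in its decomposition. In this paper we ask how many more. We show that if the cycles are removed in the best way, then a flow that decomposes into $k$ paths needs $2^{\Theta(k)}$ paths in the worst case. Specifically, $2^k-1$ paths may be necessary, even in a planar graph, and $64^k k^{O(1)}$ paths always suffice. The upper bound depends neither on the size of the graph nor on the flow values. In contrast, removing the cycles carelessly can turn two paths into linearly many.

The proof is constructive and applies to any directed network. If the capacities and the demand $F$ are integers and $F$ can be routed on $k$ paths, we find in polynomial time, without knowing $k$, an acyclic routing of $F$ on $O(k^4 4^k\log(F+1))$ paths. For fixed $k$ and rational capacities, we find in polynomial time an acyclic flow on $2^{O(k)}$ paths whose value is at least that of a maximum $k$-splittable flow.

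## I. INTRODUCTION

A flow that is deployed in a network should preferably use few paths, since each path takes up space in the routers. It should also be acyclic, so that a packet cannot loop even if each router splits its traffic independently. Acyclicity is also assumed by many algorithms for decomposing a flow into few paths [2], [5], [7], which makes it tempting to cancel the cycles of a flow before decomposing it.

The two goals conflict, because a union of simple paths may contain cycles. Hartman, Hassidim, Kaplan, Raz and Segalov [6] allow such cycles in their definition of a decomposition. They caution, citing an example of Vatinlen et al. [15], that removing cycles can increase the size of the optimal decomposition. As far as we know, the extent of this increase has not been studied.

Why not cancel one cycle at a time? When all paths have the same value this works, and the number of paths does not grow. When the values differ, a cancellation splits the heavier paths and creates new values, which can split further paths. We could first round the $k$ values down to multiples of $\varepsilon F/k$, where $F$ is the value of the flow. This gives an acyclic flow on at most $k/\varepsilon$ paths, but it may lose an $\varepsilon$-fraction of the flow. For the entire flow, it is not clear that any function of $k$ suffices.

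### A. Our Results

Let $OPT(f)$ be the size of a smallest decomposition of a flow $f$. Let $OPT_{ac}(f)$ be the size of a smallest decomposition whose paths have an acyclic union. We define the *price of acyclicity* to be
$$\pi(k)=\sup\{OPT_{ac}(f) : OPT(f)\le k\}.$$
Our main result (Theorems III.1 and VII.4) is that
$$2^k-1\ \le\ \pi(k)\ \le\ 64^k k^{O(1)}.$$
So $\pi(k)$ is finite and singly exponential. We do not determine the base of the exponent.

The lower bound comes from a short example, and most of the paper is devoted to the upper bound. The choice of cycles to cancel is essential. There are flows with $m$ arcs and $OPT\le2$ in which every minimum latency subflow of the same value needs $\Omega(m)$ paths (Theorem III.2).

Our rule is to lower all capacities at about the same rate until only an acyclic flow is left. At any scale $\theta$, each remaining arc then either has spare capacity of order $\theta$, or lies in a cut where the flow values are close to subset sums of the $k$ original path values. Spare capacity absorbs rounding errors. There are at most $2^k$ subset sums, and this limits how much flow the cuts can force onto paths thinner than $\theta$.

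The proof gives two algorithms for general directed networks.

1) Suppose that the capacities and the demand $F$ are integers, and that $F$ can be routed on $k$ paths. We route all of $F$ acyclically on $O(k^4 4^k\log(F+1))$ paths with integer values. The algorithm is not given $k$, and its running time is polynomial regardless of $k$ (Theorem VI.4).

2) For fixed $k$ and rational capacities, we find in polynomial time an acyclic flow on $64^k k^{O(1)}$ paths that carries at least as much as any $k$ paths can (Theorem VII.5). With only $k$ paths, reaching this value is NP-hard already for $k=2$ [1].

### B. Related work

Vatinlen et al. [15] showed that minimizing the number of paths is strongly NP-hard, and gave the example mentioned above. Hartman et al. [6] proved APX-hardness. They also showed how to decompose all but an $\varepsilon$-fraction of a flow into $O(OPT/\varepsilon^2)$ paths by rounding capacities.

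For acyclic flows, Kloster et al. [7] showed that the problem is fixed parameter tractable in $OPT$. Cáceres et al. [2] showed that the greedy algorithm can use exponentially more paths than necessary. Their gap is between a heuristic and the optimum, whereas ours is between two optima. Mumey et al. [10] decompose an integer flow one power of two at a time. Grigorjew et al. [5] analyze this method on acyclic graphs in terms of the parallel-width of the graph, which can be arbitrarily larger than $OPT$. We also work scale by scale, but our number of paths per scale is a function of $OPT$. For flows with cycles, Dias et al. [3] give exact integer programming formulations.

Baier, Köhler and Skutella [1] introduced the maximum $k$-splittable flow problem. They gave a $1/2$-approximation, and showed that for $k=2$ it is NP-hard to beat the ratio $2/3$ in directed graphs. Koch, Skutella and Spenke [8] showed that for fixed $k$ one can list polynomially many candidates for the optimal path values. We use their idea in Theorem VII.5. We know of no earlier polynomial algorithm for general directed graphs that reaches the optimal value with a number of paths depending only on $k$.

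We borrow several other tools. The chain of minimum cuts in Section IV follows Picard and Queyranne [11], and lowering capacities evenly is in the spirit of Megiddo's lexicographically optimal flows [9]. Rounding at geometric scales is standard for unsplittable flows [14]. Replacing a real vector by integer vectors that respect its small linear inequalities is in the spirit of Frank and Tardos [4]. Lemma VII.1 is a version of a lemma of Goemans that appears in Radzik [12].

## II. PRELIMINARIES

A *network* is a directed graph with a source $s$, a sink $t$, and a capacity $u(e)\ge0$ on each of its $m$ arcs. All flows are nonnegative $st$-flows, and $|x|$ denotes the value of a flow $x$. A flow is *acyclic* if the arcs on which it is positive contain no directed cycle. It is *$\theta$-integral* if its value on each arc is a multiple of $\theta$. We write $z_+=\max(z,0)$, and $x(X)=\sum_{e\in X}x(e)$ for any vector $x$ and set $X$.

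A *flow-path* is a simple path from $s$ to $t$ with a nonnegative real value. A flow is *$k$-splittable* if it is a sum of at most $k$ flow-paths. As in [6], a *decomposition* of a flow $f$ is a collection of flow-paths whose sum $f'$ satisfies $f'\le f$ and $|f'|=|f|$. Since $f-f'$ is a sum of cycles, $OPT_{ac}(f)$ is the smallest optimum among the acyclic flows that can be obtained from $f$ by subtracting cycles. We prove our upper bounds for networks. They apply to a flow $f$ by taking $u=f$.

We use the following textbook facts (see [13]).

**Lemma II.1.**

1) *An acyclic flow $x$ is at most $|x|$ on every arc. If it is $\theta$-integral, we can write it in polynomial time as a sum of at most $\min(m,|x|/\theta)$ flow-paths whose values are multiples of $\theta$.*

2) *For every flow $x$ and $\theta>0$, we can round each $x(e)$ up or down to a multiple of $\theta$, in polynomial time, so that the result is a flow. Values that are already multiples of $\theta$ do not change.*

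3) *Consider a bipartite graph with uncapacitated arcs from supply nodes to demand nodes, and equal total supply and demand. The supplies can be shipped if and only if the supply of each set of nodes is at most the demand of its neighbors. Integer data then admit an integer shipment.*

## III. LOWER BOUNDS

Our first example is a ladder on which $k$ paths count in binary. Let $N=2^k-1$. The ladder has an upper rail $x_1\to\dots\to x_N$ and a lower rail $y_1\to\dots\to y_N$, with $s=x_1$ and $t=y_N$. *Column $c$* consists of $x_c$, $y_c$, and arcs between them in both directions.

For $0\le i<k$ we define a path $P_i$ of value $2^i$. Identify the upper rail with the bit 0 and the lower rail with the bit 1. The path $P_i$ enters column $c$ on the rail given by bit $i$ of $c-1$, and leaves it on the rail given by bit $i$ of $c$. Let $f$ be the sum of these paths. Then
$$|f|=N,\qquad f(x_c,x_{c+1})=N-c,\qquad f(y_c,y_{c+1})=c.$$

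**Theorem III.1.** *For every $k\ge1$ there is a planar flow $f$ with fewer than $2^{k+2}$ arcs such that $OPT(f)\le k$ and $OPT_{ac}(f)=2^k-1$.*

*Proof:* Let $g\le f$ be an acyclic flow of value $N$. The two rail arcs between consecutive columns form a cut of capacity $N$, so $g=f$ on the rails. It follows that the net flow from $x_c$ to $y_c$ is 1 for every $c$. As $g$ is acyclic, $g(x_c,y_c)=1$ and $g(y_c,x_c)=0$. Each flow-path in $g$ uses an arc $(x_c,y_c)$ and so has value at most 1. Hence $N$ paths are needed, and one path per column suffices. ∎

The second example shows that a poor choice of cycles has no bound at all in terms of $k$. Let $f$ be the sum of
$$P:\ s\to x_1\to\dots\to x_n\to y_1\to\dots\to y_n\to t$$
with value $n$, and
$$P':\ s\to y_1\to x_1\to y_2\to x_2\to\dots\to y_n\to x_n\to t$$
with value 1. It has $4n+2$ arcs. Each arc $(y_i,x_i)$ closes a cycle with $P$. Cancelling one unit on each of these $n$ cycles gives an acyclic flow that avoids $(x_n,y_1)$.

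Without $(x_n,y_1)$, every arc leaving $\{s,x_1,\dots,x_n\}$ has flow 1. So every subflow of value $n+1$ that avoids this arc needs $n+1$ paths. If the latency of $(x_n,y_1)$ exceeds the sum of all other latencies, then every minimum latency subflow of this value avoids it. We obtain the following theorem.

**Theorem III.2.** *There are flows $f$ with $m$ arcs and $OPT(f)\le2$, and positive latencies, such that every minimum latency flow $g\le f$ with $|g|=|f|$ has $OPT(g)>m/4$.*

## IV. REMOVING THE CYCLES EVENLY

From now on we fix a network and flow-paths $P_1,\dots,P_k$ whose sum respects the capacities. Their values are $w_1,\dots,w_k$, with total $F>0$. Let $\Sigma$ be the set of subset sums of $w$, so $|\Sigma|\le2^k$. The paths $P_i$ are used only in the analysis.

We truncate all capacities at $F$. We also add a new source $s'$, a new sink $t'$, and arcs $(s',s)$ and $(t,t')$ of capacity $F$, and extend the paths accordingly. A *cut* is a set of vertices that contains $s'$ and not $t'$.

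Let $M=16k^2 2^k$. For a parameter $0<\theta_1\le F$ that we choose later, define
$$\theta_0=0,\qquad \theta_{j+1}=M\theta_j\ \ (j\ge1),\qquad \delta_j=3\theta_j\ \ (j\ge0).$$
Let $L$ be the least index with $\theta_L>F$.

We start with the capacities $c_0=u$ and run phases $j=1,\dots,L+1$. In phase $j$ we scan the arcs in any order. We lower the capacity of each arc $e$ as far as possible, subject to keeping it at least $(u(e)-\delta_j)_+$ and keeping the capacity of every cut at least $F$. Let $c_j$ be the capacities after phase $j$.

A cut is *$j$-tight* if its capacity under $c_j$ is $F$. Let $T_j$ be the set of arcs $e$ with $c_j(e)>0$ that leave some $j$-tight cut. Finally, let $g=c_{L+1}$, and let $H$ be the set of arcs on which $g$ is positive.

**Lemma IV.1.** *The vector $g$ is an acyclic flow of value $F$. Moreover:*

1) *A $j$-tight cut is $j'$-tight for all $j'\ge j$. No arc of $H$ enters it, and every arc $e$ leaving it has $g(e)\ge u(e)-\delta_j$. The $j$-tight cuts are closed under union and intersection.*

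2) *$T_0\subseteq T_1\subseteq\dots\subseteq T_{L+1}=H$, and $T_0$ contains $(s',s)$ and $(t,t')$.*

3) *Every $e\in H\setminus T_j$ has $u(e)-g(e)\ge\delta_j$.*

*Proof:* Once a cut has capacity $F$, the arcs leaving it are never lowered again. So after phase $j$, each arc either leaves a $j$-tight cut or has $c_j(e)=(u(e)-\delta_j)_+$. Since $g\le c_j$, this gives 3).

As $\delta_{L+1}>F$, every arc of $H$ leaves a tight cut. The capacities $g$ admit a flow of value $F$, and any such flow saturates the tight cuts, so it equals $g$. Thus $g$ is a flow. It is acyclic, since cancelling a cycle would give a second such flow.

On the arcs leaving a $j$-tight cut we have $g=c_j\ge u-\delta_j$. These arcs carry $F$ in total, so no flow enters the cut. Closure under union and intersection follows from the submodularity of the cut function. This proves 1). Part 2) follows, since each of the two new arcs forms a cut of capacity $F$. ∎

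For each $j$ we fix a maximal chain $S_1\subset\dots\subset S_p$ of $j$-tight cuts, and call it the *$j$-chain*. It starts with $\{s'\}$ and ends with the complement of $\{t'\}$. Its *blocks* are the sets $S_{i+1}\setminus S_i$.

**Lemma IV.2.** *Every arc of $T_j$ leaves a cut of the $j$-chain. Every arc of $H\setminus T_j$ has both ends in one block.*

*Proof:* No arc of $H$ enters a cut of the chain. So an arc of $H$ that leaves none of these cuts lies within a block $S_{i+1}\setminus S_i$. This covers all arcs of $H\setminus T_j$. If an arc within this block left a $j$-tight cut $S$, then $(S\cup S_i)\cap S_{i+1}$ would be a $j$-tight cut strictly between $S_i$ and $S_{i+1}$. This contradicts maximality. ∎

We now relate the tight cuts to the $k$ paths. Given a cut $S$, assign each $P_i$ to the first arc on which it leaves $S$. For a set $X$ of arcs leaving $S$, let $I(X)$ be the set of indices of the paths assigned to arcs of $X$. An arc $e$ leaving $S$ is *marked* for $S$ if $I(e)\ne\emptyset$. At most $k$ arcs are marked.

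**Lemma IV.3.** *If $S$ is $j$-tight, then every set $X$ of arcs leaving $S$ satisfies*
$$|g(X)-w(I(X))|\le k\delta_j.$$
*In particular, the unmarked arcs carry at most $k\delta_j$ in total.*

*Proof:* A marked arc has $g(e)\ge u(e)-\delta_j\ge w(I(e))-\delta_j$. Hence $g(X)\ge w(I(X))-k\delta_j$. The same inequality holds for the set $X'$ of the other arcs leaving $S$. Since $g(X)+g(X')=F=w(I(X))+w(I(X'))$, we also get $g(X)\le w(I(X))+k\delta_j$. ∎

## V. FLOWS WITH FEW PARTIAL SUMS

In this section $q$ is a flow in an arbitrary acyclic graph $Q$. For a node $v$ we write $q(v)$ for the flow through $v$. At the source and the sink this is $|q|$.

A *sweep* of $Q$ is a sequence of node sets $E_1,\dots,E_p$ with the following properties.

- $E_1$ consists of the source and $E_p$ consists of the sink.
- The sets that contain any given node form a nonempty consecutive subsequence.
- Each arc goes from $E_i\setminus E_{i+1}$ to $E_{i+1}\setminus E_i$ for some $i$. These arcs form *stage $i$*.

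Every path from the source to the sink meets each $E_i$ exactly once. The *partial sums* of $q$ are the numbers $q(X)$, where $X\subseteq E_i$ for some $i$.

For $\theta>0$, let $q^{[\theta]}$ be a $\theta$-integral flow of maximum value subject to $q^{[\theta]}(e)\le(q(e)-\theta)_+$ on every arc. One maximum flow computation finds it. The margin of $\theta$ ensures that these flows nest:
$$\text{if } h\le q \text{ is a flow and } |h|\ge|q|-\theta,\text{ then } q^{[\theta]}\le h. \tag{1}$$
Indeed, $q-h$ is an acyclic flow of value at most $\theta$, so it is at most $\theta$ on each arc.

The next lemma bounds the flow lost in $q^{[\theta]}$, independently of the number of stages.

**Lemma V.1.** *Suppose that every partial sum of $q$ is within distance $\rho$ of a finite set $Y$, and that $\sum_e\min(q(e),2\theta)\le B$ in each stage. Then*
$$|q^{[\theta]}|\ge|q|-|Y|(B+2\rho).$$

*Proof:* The flow $q^{[\theta]}$ is a maximum flow for the capacities $\theta\lfloor(q(e)-\theta)_+/\theta\rfloor$. These are at least $q(e)-\min(q(e),2\theta)$. Let $Z$ be a set of nodes that contains the source and not the sink. Let $\mathrm{Out}_i$ and $\mathrm{In}_i$ be the arcs of stage $i$ that leave and enter $Z$, and put
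$$D_i=\sum_{e\in \mathrm{Out}_i}\min(q(e),2\theta)-q(\mathrm{In}_i).$$
Since $|q|=\sum_i\big(q(\mathrm{Out}_i)-q(\mathrm{In}_i)\big)$, the capacity of $Z$ is at least $|q|-\sum_iD_i$.

Consider the partial sums $z_i=q(E_i\setminus Z)$. The difference $z_{i+1}-z_i$ is the flow on the arcs of stage $i$ with head outside $Z$, minus the flow on those with tail outside $Z$. So it equals $q(\mathrm{Out}_i)-q(\mathrm{In}_i)$, and
$$D_i\le\min(z_{i+1}-z_i,\ B).$$

Let $U=\bigcup_{y\in Y}[y-\rho,\ y+\rho+B]$, and let $\Phi(z)$ be the length of $U\cap(-\infty,z]$. We claim that $D_i\le\Phi(z_{i+1})-\Phi(z_i)$. If $z_{i+1}\ge z_i$, this holds because $[z_i,z_i+B]\subseteq U$. If $z_{i+1}<z_i$, it holds because $\Phi$ drops by at most $z_i-z_{i+1}$. Summing over $i$ gives $\sum_iD_i\le|Y|(B+2\rho)$. The lemma follows from the max-flow min-cut theorem. ∎

**Lemma V.2.** *Let $q$ be an integer flow with at most $N$ distinct partial sums and at most $r\ge1$ arcs of positive flow in each stage. Let $K=2rN$. Then $q$ is a sum of at most $K^2\lceil\log_K(|q|+1)\rceil$ flow-paths.*

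*Proof:* Let $h_0=q$, and let $h_i=q^{[K^i]}$ for $i\ge1$. Lemma V.1 with $\rho=0$ and $B=2rK^i$ gives $|h_i|\ge|q|-K^{i+1}$. By (1), $h_{i+1}\le h_i$. The flow $h_i-h_{i+1}$ is $K^i$-integral and has value at most $K^{i+2}$, so it is a sum of at most $K^2$ paths. Finally, $h_i=0$ once $K^i>|q|$. ∎

## VI. A DECOMPOSITION ALGORITHM

Lemma IV.3 controls $g$ only on the arcs of $T_j$. Inside a block, $g$ may be spread over many thin arcs. We therefore hide the blocks at scale $\theta_j$, and later use their spare capacity to round the flow inside them.

### A. Nested subflows

Let $Q_{L+1}$ be the graph obtained from $H$ by subdividing each arc $e$ with a node, also called $e$, and deleting $s'$ and $t'$. Its source is the node $(s',s)$ and its sink is the node $(t,t')$. Let $q_{L+1}$ be the flow $g$ on this graph.

For $j=L,\dots,0$ we define a graph $Q_j$ with node set $T_j$ and a flow $q_j$ in it. Decompose $q_{j+1}$ into flow-paths arbitrarily, and cut each path at the nodes of $T_j$. For $e,e'\in T_j$, let $\sigma_{ee'}$ be the sum of the pieces that go from $e$ to $e'$, and let $q_j(e,e')$ be their total value. The graph $Q_j$ has one arc $(e,e')$ whenever this value is positive. By induction, $q_j(e)=g(e)$ for every node $e$. Also, each arc $(e,e')$ corresponds to a possibly empty path in $H\setminus T_j$ from the head of $e$ to the tail of $e'$.

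The *lift* of a flow $h$ in $Q_j$ is the flow
$$\sum_{(e,e')}\frac{h(e,e')}{q_j(e,e')}\,\sigma_{ee'}$$
in $Q_{j+1}$. Lifting is linear and monotone, and it maps $q_j$ to $q_{j+1}$. It preserves the value and the flow through each node of $T_j$.

The $j$-chain gives a sweep of $Q_j$, in which $E_i$ is the set of arcs of $H$ leaving $S_i$. Indeed, by Lemma IV.2 each node of $Q_j$ lies in some $E_i$, and the cuts of a chain that an arc leaves are consecutive. For an arc $(e,e')$ of $Q_j$, the same lemma puts the head of $e$ and the tail of $e'$ in one block $S_{i+1}\setminus S_i$. Since $e$ and $e'$ both leave cuts of the chain, $e\in E_i\setminus E_{i+1}$ and $e'\in E_{i+1}\setminus E_i$.

Let $h_0=q_0$, and let $h_j=q_j^{[\theta_j]}$ for $1\le j\le L$. Let $g_j$ be the flow in $H$ obtained by lifting $h_j$ repeatedly.

**Lemma VI.1.** *We have $g=g_0\ge g_1\ge\dots\ge g_L=0$ and $|g_j|\ge F-M\theta_j$. For $j\ge1$, the flow $g_j$ is a multiple of $\theta_j$ on every arc of $T_j$.*

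*Proof:* Let $j\ge1$. By Lemma IV.3, the partial sums of $q_j$ are within $\rho=3k\theta_j$ of $\Sigma$. In stage $i$, at most $k^2$ arcs go from a node marked for $S_i$ to a node marked for $S_{i+1}$. The other arcs of the stage carry at most $2k\delta_j=6k\theta_j$ in total. So Lemma V.1 applies with $B=(2k^2+6k)\theta_j$, and
$$F-|h_j|\le2^k(2k^2+12k)\theta_j\le M\theta_j.$$
For $j=0$ nothing is lost.

It follows that for $0\le j<L$, the lift of $h_j$ is at most $q_{j+1}$ and has value at least $F-\theta_{j+1}$. By (1) it is at least $h_{j+1}$, and hence $g_j\ge g_{j+1}$. We have $h_L=0$ because $\theta_L>F$. The last claim holds because $g_j(e)=h_j(e)$ for $e\in T_j$. ∎

### B. Rounding

Let $x$ and $y$ be flows in $H$, and let $1\le i\le L+1$. We call $y$ an *$i$-approximation* of $x$ if $y=x$ on $T_i$ and $y\le x+\theta_i$ on the other arcs of $H$.

**Lemma VI.2.** *For $1\le j<L$, the flow $g_j-g_{j+1}$ has a $j$-approximation that is a sum of at most $M^2$ flow-paths whose values are multiples of $\theta_j$.*

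*Proof:* By Lemma VI.1, this flow has value at most $M\theta_{j+1}=M^2\theta_j$. It is a multiple of $\theta_j$ on $T_j$, since $T_j\subseteq T_{j+1}$. We round it to a $\theta_j$-integral flow by Lemma II.1. This changes nothing on $T_j$, so it also keeps the value. We then decompose the rounded flow. ∎

**Lemma VI.3.** *Write $g$ as a sum of flows, and replace each of them by an $i$-approximation, using each index $i$ at most twice. The new sum is an acyclic flow of value $F$ that respects the capacities $u$.*

*Proof:* The new sum uses only arcs of $H$ and equals $F$ on $(s',s)$. Consider an arc $e\in H$ whose flow has changed, and let $i\ge1$ be the largest index with $e\notin T_i$. The flow on $e$ has grown by at most $2(\theta_1+\dots+\theta_i)\le3\theta_i=\delta_i$. By Lemma IV.1, this is at most $u(e)-g(e)$. ∎

We can now state our first algorithmic result.

**Theorem VI.4.** *There is a polynomial time algorithm that, given a network with integer capacities and a feasible integer demand $F\ge1$, finds a feasible acyclic flow of value $F$ as a sum of flow-paths with integer values. If $F$ can be routed on $k$ paths with arbitrary real values, then the number of paths is at most*
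$$M^2\lceil\log_M(F+1)\rceil=O\big(k^4 4^k\log(F+1)\big).$$

*Proof:* Suppose first that $k$ is known, and take $\theta_1=1$. All the capacities $c_j$ are integers, so $g$ is an integer flow. Hence $g-g_2$ is integral on $T_1$. Its value is at most $M^2$, so the proof of Lemma VI.2 gives it a 1-approximation with at most $M^2$ paths. We apply Lemmas VI.2 and VI.3 to
$$g=(g-g_2)+\sum_{j=2}^{L-1}(g_j-g_{j+1}).$$
This gives at most $M^2(L-1)$ paths, and $L-1=\lceil\log_M(F+1)\rceil$.

We may assume $k\le m$, so $M$ has polynomially many bits. Lowering an arc takes one minimum cut computation, and each $h_j$ takes one maximum flow computation. We use integer decompositions to construct the flows $q_j$. The product of all the positive numbers $q_j(e,e')$ is then a common denominator for the lifted flows, and it has polynomially many bits. So the running time is polynomial.

The construction uses neither the paths $P_i$ nor their values. If $k$ is unknown, we try $k=1,\dots,m$, discard the runs that fail, and return the smallest valid output. The run with the least feasible $k$ succeeds, and the stated bound is nondecreasing in $k$. ∎

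## VII. A BOUND THAT DEPENDS ONLY ON $k$

It remains to remove the dependence on the number of scales. We show that the sets $T_j$ change at only $O(k\log(k+1))$ scales, and that each stretch of scales between these can be handled at once.

In this section we first round every capacity down to an element of $\Sigma$. The paths $P_i$ remain feasible, because their total flow on each arc is in $\Sigma$. We then run the construction of Sections IV and VI.

Put $\delta_{-1}=0$. An index $0\le j<L$ is *quiet* if no difference of two elements of $\Sigma$ lies in the interval
$$\big(\delta_{j-1},\ (k+1)\delta_{j+2}\big].$$
Otherwise it is *loud*. We choose $\theta_1$ so that $(k+1)\delta_2$ is half the smallest positive difference. Then the index 0 is quiet.

**Lemma VII.1.** *There are $O(k\log(k+1))$ loud indices.*

*Proof:* Take the loud indices in one residue class modulo 4. For each of them, in increasing order, choose a difference in its interval, and call these $d_1,\dots,d_r$. Since $\delta_{j+3}\ge2(k+1)\delta_{j+2}$, we have $d_{i+1}\ge2d_i$. So the $2^r$ subset sums of the $d_i$ are distinct. Each is an integer combination of $w_1,\dots,w_k$ with coefficients between $-r$ and $r$. Thus $2^r\le(2r+1)^k$, which gives $r=O(k\log(k+1))$. ∎

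**Lemma VII.2.** *If $j$ is quiet then $T_{j+2}=T_j$.*

*Proof:* Let $\alpha=\delta_{j-1}$, and let $S$ be any $(j+2)$-tight cut. By Lemmas IV.1 and IV.3, each arc $e$ leaving $S$ satisfies
$$0\le u(e)-w(I(e))\le(k+1)\delta_{j+2}.$$
The middle term is a difference of two elements of $\Sigma$. Since $j$ is quiet,
$$u(e)\le w(I(e))+\alpha. \tag{2}$$
If $\alpha=0$, then summing (2) shows that $S$ is 0-tight. So $T_{j+2}=T_0$ and we are done.

Otherwise $j\ge2$. Let $e\in T_{j+2}\setminus T_{j-1}$. By Lemma IV.2, $e$ lies in a block $S^+\setminus S^-$ of the $(j-1)$-chain. Let $S$ be a $(j+2)$-tight cut that $e$ leaves. Replacing $S$ by $(S\cup S^-)\cap S^+$, we may assume that $S^-\subseteq S\subseteq S^+$.

Let $e'\in H$ be an arc that leaves $S$ and is unmarked for $S$. By (2), $u(e')\le\alpha$, so $u(e')-g(e')<\alpha$. By Lemma IV.1, $e'\in T_{j-1}$. So $e'$ leaves a cut of the $(j-1)$-chain, and since it also leaves $S$, it leaves $S^-$ or $S^+$.

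The arcs of capacity at most $\alpha$ that leave $S^-$ carry at most $2k\alpha$. Indeed, at most $k$ of them are marked for $S^-$, and the rest carry at most $k\alpha$ by Lemma IV.3. The same holds for $S^+$. Therefore the arcs unmarked for $S$ carry at most $4k\alpha$.

The arcs leaving $S$ carry $F$ in total. Applying (2) to the marked arcs other than $e$, and then to $e$, we get
$$g(e)\ge w(I(e))-5k\alpha\ge u(e)-(5k+1)\alpha.$$
Since $(5k+1)\alpha<M\alpha=\delta_j$, Lemma IV.1 implies that $e\in T_j$. ∎

The flow that belongs to a quiet stretch may involve numbers of very different sizes. However, its partial sums are small integer combinations of only $k+2$ numbers. We use this to write it in terms of $k+2$ integer flows of bounded value.

**Lemma VII.3.** *Let $0\le a<b\le L$, and suppose that $a,\dots,b-1$ are quiet. Then $g_a-g_b$ has a $(b+1)$-approximation that is a sum of $O(k^{14}64^k)$ flow-paths.*

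*Proof:* By Lemma VII.2, $T_a=\dots=T_{b+1}$. So the graphs $Q_a,\dots,Q_b$ coincide, and the lifts between them are the identity. Thus $h=h_a-h_b$ is a nonnegative flow in $Q_a$ that lifts to $g_a-g_b$.

It suffices to find $O(k^{14}64^k)$ flow-paths in $Q_a$ that together send $h(e)$ through each node $e$. We then replace each of their arcs by a corresponding path in $H\setminus T_a$. The resulting flow agrees with $g_a-g_b$ on $T_a=T_{b+1}$. On any other arc it is at most its own value, which is at most $M\theta_b=\theta_{b+1}$. So it is a $(b+1)$-approximation.

*The partial sums of $h$.* We use the sweep given by the $a$-chain. Let $X\subseteq E_i$, and let $I=I(X)$ for the cut $S_i$. Let $w^0=w$, and for $j\ge1$ let $w^j$ be $w$ with each coordinate rounded down to a multiple of $\theta_j$. We claim that for $j\in\{a,b\}$,
$$h_j(X)=w^j(I)+n_j\theta_j\quad\text{for an integer } n_j \text{ with } |n_j|\le2M. \tag{3}$$
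For $j=0$ this is Lemma IV.3, with $n_0=0$. For $j\ge1$, both $h_j(X)$ and $w^j(I)$ are multiples of $\theta_j$. The flow $q_a-h_j$ has value at most $M\theta_j$, and each of its paths meets $E_i$ once. So $|h_j(X)-g(X)|\le M\theta_j$. Also $|g(X)-w(I)|\le3k\theta_a\le3k\theta_j$ and $|w(I)-w^j(I)|\le k\theta_j$. Since $M+4k\le2M$, this proves (3).

Let $d=k+2$, and define
$$z=(w^a-w^b,\ \theta_a,\ \theta_b)\in\mathbb R^d,\qquad \Omega=\{0,1\}^k\times\{-2M,\dots,2M\}^2.$$
By (3), every partial sum of $h$ belongs to $Y=\{\omega\cdot z:\omega\in\Omega\}$.

Moreover, $h$ is positive on at most $4k$ nodes of each $E_i$. If $a=0$, all nodes of $E_i$ are marked, by Lemma IV.3. If $a\ge1$, the unmarked nodes carry at most $3k\theta_a$. The $\theta_a$-integral flow $h_a\ge h$ therefore uses at most $3k$ of them.

*Replacing $z$ by integer vectors.* Consider the cone
$$C=\{v\in\mathbb R^d:\ n\cdot v\ge0\ \text{ for all } n\in\mathbb Z^d \text{ with } \|n\|_\infty\le6M \text{ and } n\cdot z\ge0\}.$$
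It contains $z$. It is pointed, since its constraints fix the sign of each coordinate. By Carathéodory's theorem,
$$z=\sum_{l=1}^{d}\lambda_lv_l,$$
where $\lambda_l\ge0$ and each $v_l$ spans an extreme ray of $C$. By Cramer's rule, we can take $v_l$ to be an integer vector with entries of absolute value at most $(6Md)^d$.

Define $\varphi_l:Y\to\mathbb Z$ by $\varphi_l(\omega\cdot z)=\omega\cdot v_l$. The constraints with $n=\omega-\omega'$ show that $\varphi_l$ is well defined and nondecreasing, and clearly $\varphi_l(0)=0$. The constraints with $n=\pm(\omega+\omega'-\omega'')$ show that $\varphi_l(y+y')=\varphi_l(y)+\varphi_l(y')$ whenever $y$, $y'$ and $y+y'$ are in $Y$. Hence, for every $X\subseteq E_i$,
$$\sum_{e\in X}\varphi_l(h(e))=\varphi_l(h(X)). \tag{4}$$

*The integer flows.* Fix $l$ and a stage $i$. Give each node $e\in E_i\setminus E_{i+1}$ the supply $\varphi_l(h(e))$, and each node $e\in E_{i+1}\setminus E_i$ the demand $\varphi_l(h(e))$. These are nonnegative integers.

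Because $h$ is a flow, $h(E_i\setminus E_{i+1})=h(E_{i+1}\setminus E_i)$. For the same reason, $h(X)\le h(X')$ for every $X\subseteq E_i\setminus E_{i+1}$ with set of out-neighbors $X'$. By (4) and monotonicity, the supplies and demands satisfy the same relations. So by Lemma II.1 there is an integer shipment along the arcs of the stage. The shipments of all stages form an integer flow $x_l$ in $Q_a$, with $x_l(e)=\varphi_l(h(e))$ at every node.

By (4), $x_l$ has at most $|\Omega|$ distinct partial sums. It has at most $16k^2$ arcs of positive flow in each stage, and its value is at most $2Md(6Md)^d=2^{O(k^2)}$. We apply Lemma V.2 with $K=32k^2|\Omega|=\Theta(k^6 8^k)$. It writes $x_l$ as a sum of $O(kK^2)=O(k^{13}64^k)$ paths.

Finally, $\sum_l\lambda_l\varphi_l(y)=y$ for every $y\in Y$. So the flow $\sum_l\lambda_lx_l$ sends $h(e)$ through each node $e$, and it is a sum of $O(k^{14}64^k)$ paths. ∎

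Combining the three lemmas gives our main theorem.

**Theorem VII.4.** *If a network with real capacities has a feasible $k$-splittable flow of value $F$, then it has a feasible acyclic flow of value $F$ that is a sum of $O(k^{16}64^k)$ flow-paths. In particular, $\pi(k)=O(k^{16}64^k)$.*

*Proof:* We write $g=g_0-g_L$ as a sum with one term $g_j-g_{j+1}$ for each loud $j$, and one term $g_a-g_b$ for each maximal stretch $a,\dots,b-1$ of quiet indices. By Lemma VII.1 there are $O(k\log(k+1))$ terms.

Every loud index is at least 1, so Lemma VI.2 gives a $j$-approximation of each term of the first kind. Lemma VII.3 gives a $(b+1)$-approximation of each term of the second kind. An index is used at most once by each kind. By Lemma VI.3, the sum of the approximations is the required flow. ∎

This construction uses the values $w_i$ but not the paths $P_i$. For fixed $k$ we can enumerate the values, as in [8].

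**Theorem VII.5.** *For every fixed $k$ there is a polynomial time algorithm that, given a directed network with rational capacities, finds $O(k^{16}64^k)$ flow-paths whose sum is feasible and acyclic, and has value at least that of a maximum $k$-splittable flow.*

*Proof:* We may assume that the maximum is positive. Fix the paths $P_1,\dots,P_k$ of an optimal solution. Their values can be chosen to form a vertex of the polytope
$$\Big\{w\ge0:\ \sum_{i:\,e\in P_i}w_i\le u(e)\ \text{ for all } e\Big\}.$$
Such a vertex solves $k$ independent equations, each of the form $w_i=0$ or $w(I)=u(e)$. So it is among at most $(2^km+k)^k$ candidates, which we can list without knowing the paths.

We run the construction of Theorem VII.4 for each nonnegative, nonzero candidate. We discard the runs that fail, and return the feasible acyclic output of largest value. The run with the optimal $w$ succeeds.

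Each candidate has polynomially many bits, so $L$ is polynomial. The sets $\Sigma$ and $\Omega$, and the dimension and number of constraints of $C$, have size depending only on $k$. We can therefore compute the vectors $v_l$, the coefficients $\lambda_l$ and the maps $\varphi_l$ by enumeration. All other steps are minimum cut, maximum flow and path decomposition computations. After clearing the denominators of $w$ and $\theta_1$, their numbers have polynomial size, as in Theorem VI.4. ∎
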